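# Universality of bound perturbations in conic goal programming: continuous semialgebraic maps on compact sets

Claude

*Autonomous unpublished manuscript*

We study minsum goal programming (GP) with second-order cone constraints and with parameters in the bounds only. We prove that a map on a compact semialgebraic set is the uniquely determined optimal output of such a problem, with a finite reduced achievement function, if and only if it is continuous and semialgebraic. Suppose moreover that the map is normalized to the unit cube and is computed in polynomial time over the reals, using rational constants, arithmetic, comparisons and roots of polynomials. Then the GP problem can be taken of polynomial size. For matrices with entries in $[-1,1]$ this covers the spectral radius and the projection onto the positive semidefinite cone. The proof removes all branching from the computation of a continuous map, exactly and at polynomial cost.

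## 1. Introduction

Ogryczak [10] wrote linear GP in a form where the targets are bounds on variables, and he distinguished two kinds of data. The lexicographic optimum is stable under perturbations of the bounds, whereas it may jump when the other data are perturbed. This paper is concerned with the converse question. Can every stable dependence on data be produced by the bounds alone, at one priority level, and by a problem of moderate size?

Much is known when the dependence is piecewise linear. Priorities in a linear problem can be replaced by weights (Sherali [13]). Every continuous piecewise affine map on a polyhedron is a linear image of the solution of a parametric linear program (Hempel, Goulart and Lygeros [8]). The question of size, raised for support functions by Hertrich and Loho [9], was recently answered in [15]. If a rational polytope has vertices of polynomial encoding length and admits polynomial-time optimization, then its support function is the difference of the values of two linear programs of polynomial size.

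However, a single varying matrix coefficient already leads beyond piecewise linear functions. Here the earlier results leave two difficulties:

— Baes, Diehl and Necoara [1] obtain every continuous map from a parametric convex program, but with a general convex objective, for which no finite conic description or size bound is given;

— convexity does not supply such a description. Some convex semialgebraic sets have no semidefinite representation (Scheiderer [12]), and the cone of positive semidefinite $3\times3$ matrices has no second-order cone representation (Fawzi [6]).

We show that three-dimensional second-order cones nevertheless suffice for every continuous semialgebraic map on a compact set (Theorem 5.2). The map need not be convex or Lipschitz. For a normalized map and rational constants, the size of the problem is polynomial in the length of any real-number computation of the map (Theorem 5.1). To our knowledge both statements are new.

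The main step is Theorem 4.1. We run the computation while treating small denominators as zero, and we use the neglected denominators to set the tolerance of the next run. A point of $R^n$ admits at most $n$ widely separated small orders of magnitude, so the answer is exact after $n+1$ rounds.

Several ingredients are borrowed. Geometrically decreasing weights are those of preemptive GP [13], and circuits are turned into linear programs in [9]. Separation of scales is familiar from Frank and Tardos [7]. Averaging over copies to overcome unreliable comparisons is used in [5], and conic simulation of arithmetic by squaring appears in [14].

The following notation is used:

$(y)_+=\max\{y,0\}$ and $(y)_-=(-y)_+$, componentwise for vectors;

$\operatorname{clip}(y)=\max\{-1,\min\{1,y\}\}$.

Lipschitz constants refer to the norm $\|\cdot\|_1$. All constants are rational, except in Proposition 2.1, Theorem 5.2 and the consequences of the latter. Every object said to have polynomial size is constructed in polynomial time.

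## 2. The conic GP problem

We consider the minsum problem of [10] with an additional restriction:

$$\text{GPC:}\quad \min\{u(-Cx)_+ + w(Cx)_+ :\ b^-\le x\le b^+,\ x\in\mathcal K\}. \tag{2.1}$$

Here $u+w\ge0$, and $\mathcal K$ is given by finitely many *cone constraints*

$$x_i^2\le x_jx_k,\qquad x_j\ge0,\quad x_k\ge0 .$$

Bounds and weights may be infinite. An infinite weight forbids the corresponding deviation, while $u_i=-w_i$ gives a linear term. Thus any minimization of a linear function under linear constraints and cone constraints on affine forms can be written as GPC.

Split the variables as $x=(\theta,z,x')$. The parameters $\theta\in R^n$ are fixed by equality bounds, and no other data depend on them. The vector $z\in R^m$ is the output. The *reduced achievement function* $\Phi(\theta,z)$ is the infimum in (2.1) over $x'$. It is jointly convex. We say that the problem *represents* a map $f:S\to R^m$ if

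1° $\Phi$ is finite on $R^n\times R^m$ and the infimum is always attained;

2° for each $\theta\in S$, the only minimizer of $\Phi(\theta,\cdot)$ is $f(\theta)$.

**PROPOSITION 2.1.** A represented map on a semialgebraic set is continuous and semialgebraic.

*Proof.* It is semialgebraic by the Tarski–Seidenberg theorem. The finite convex function $\Phi$ is continuous. For $\varepsilon>0$, the function $\Phi(\theta,\cdot)$ is smaller at $f(\theta)$ than everywhere on the sphere of radius $\varepsilon$ about $f(\theta)$. The same holds for $\Phi(\theta',\cdot)$ when $\theta'$ is near $\theta$. By convexity its minimizers lie inside that sphere. ∎

Call $g:R^k\to R$ a *conic function* if it is Lipschitz and, for every $y$, the value $g(y)$ is the attained minimum of an affine function of $(y,x')$ over $x'$, subject to fixed linear and cone constraints in $(y,x')$. Such a function is convex. Its size is the binary length of this description together with a Lipschitz bound.

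A *conic circuit* with input $y$ is a sequence of gates

$$v_j=g_j(y,v_1,\dots,v_{j-1}),\qquad j=1,\dots,J,$$

where the $g_j$ are conic functions. Its outputs are affine functions of $(y,v)$, and $v^*(y)$ denotes the vector of gate values. Circuits can be composed, and their outputs need not be convex. Evaluating a circuit amounts to lexicographic minimization of $v$ subject to

$$v_j\ge g_j(y,v_1,\dots,v_{j-1}),\qquad j=1,\dots,J. \tag{2.2}$$

This problem has equivalent weights which do not depend on $y$.

**PROPOSITION 2.2.** Let $L$ be a common Lipschitz bound of the $g_j$, and let $\lambda_j=(1+2L)^{J-j}$. Every solution of (2.2) satisfies

$$\lambda(v-v^*(y))\ge\|v-v^*(y)\|_1 .$$

*Proof.* Put $d_j=v_j-v_j^*$ and $s_j=\sum_{i\le j}|d_i|$. By (2.2), $d_j\ge-Ls_{j-1}$, so $|d_j|\le d_j+2Ls_{j-1}$. Hence $s_j\le d_j+(1+2L)s_{j-1}$, and the claim follows by induction. ∎

**COROLLARY 2.1.** *Each output of a conic circuit is a difference of two conic functions of polynomial size.*

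*Proof.* Let $M$ bound the absolute values of the coefficients of the output $\ell(y,v)$. Both $M\lambda v+\ell(y,v)$ and $M\lambda v$ are minimized over (2.2) at $v^*(y)$. The map $v^*$ has Lipschitz constant at most $(1+L)^J$. ∎

Contractive systems of equations can be treated similarly.

**PROPOSITION 2.3.** Let $g_1,\dots,g_J$ be conic functions of $(y,v)$, $v\in R^J$, with Lipschitz constants at most $1/(4J)$. Then $v=g(y,v)$ has a unique solution $v^*(y)$, and each of its coordinates is a difference of two conic functions of polynomial size.

*Proof.* The contraction principle gives a unique solution, with Lipschitz constant at most $1/3$. Let $s=v-g(y,v)\ge0$. Then $\|v-v^*\|_1\le\frac43\|s\|_1$, and therefore $\|g(y,v)-g(y,v^*)\|_1\le\frac13\|s\|_1$. For any row $c\in[1,2]^J$ we get

$$c(v-v^*)\ge\|s\|_1-\tfrac23\|s\|_1\ge0 .$$

Thus $cv^*(y)=\min\{cv: v\ge g(y,v)\}$ is conic. Subtract the function for $c=(1,\dots,1)$ from the function obtained by raising one entry of $c$ to 2. ∎

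We need a few particular gates. Let $g$ be convex and $L$-Lipschitz on a polyhedron $P$, and let its epigraph be a projection of a system of linear and cone constraints. Then

$$\min\{g(y')+2L\|y-y'\|_1:\ y'\in P\}$$

is a conic function which agrees with $g$ on $P$. Hence the following functions are available as gates.

1° The maximum of two numbers.

2° The function $|y|^{1+1/k}a^{-1/k}$ on $|y|\le a$, with value 0 at the origin. Its Lipschitz constant is at most 2. Its epigraph is given by $s\ge0$ and the geometric mean inequality $|y|^{k+1}\le s^ka$, which takes $O(k)$ cone constraints [3, Lecture 3].

3° The function $a^{1+1/G}$ on $[0,1]$, where $G=2^p$. Its Lipschitz constant is at most 2. Its epigraph is given by $t_0=1$, $t_i^2\le at_{i-1}$ $(i=1,\dots,p)$ and $a^2\le st_p$, so its size is polynomial in $\log G$.

Apply 2° with $k=1$ to $(y+y')/2$ and $(y-y')/2$, and subtract. This gives a circuit for

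$$\Pi(a;y,y')=yy'/a\qquad\text{for }|y|,|y'|\le a, \tag{2.3}$$

with $\Pi(0;0,0)=0$. In particular, circuits can multiply numbers from $[-1,1]$.

## 3. The normal scheme

A *scheme* is a finite list of real registers. The first $n$ hold the input $\theta$. Each further register is a constant or is obtained from earlier ones by one of these operations:

— addition, subtraction, multiplication or division, with $y/0=0$;

— the sign function;

— taking the $k$-th smallest real root of a monic polynomial whose coefficients are earlier registers, with result 0 if there is no such root.

The *length* of a scheme is the binary length of its description. A scheme *computes* $f:S\to[-1,1]^m$, where $S\subset[-1,1]^n$, if one register is the indicator of $S$ on the cube and $m$ registers hold $f(\theta)$ for $\theta\in S$.

A polynomial-time algorithm over the reals which uses these operations and branches on comparisons gives schemes of polynomial length. At each time step one performs all possible operations and selects the result by 0–1 factors obtained from signs. This is the usual simulation of machines by algebraic circuits [4], and it applies equally to any additional operations which are defined everywhere.

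We now isolate the discontinuities of a scheme. The following continuous operations, with arguments and results in $[-1,1]$, are called *regular*:

1° $\operatorname{clip}(\ell(r))$ for an affine function $\ell$;

2° the maximum and the product of two numbers;

3° $|r|^{1+1/k}$;

4° the map $H_k$ which assigns to $c=(c_i,c_{ijl})\in[-1,1]^{k+k^3}$ the solution $\zeta\in[-1,1]^k$ of

$$\zeta_i=\kappa_k\Big(c_i+\sum_{j,l}c_{ijl}\zeta_j\zeta_l\Big),\qquad i=1,\dots,k. \tag{3.1}$$

Here $k$ is written in unary, and the constant $0<\kappa_k\le1/(4k^2)$ is fixed in the next proof. The right side of (3.1) is a contraction of the cube in the maximum norm, so $H_k$ is well defined and continuous.

**PROPOSITION 3.1.** The constants $\kappa_k$ can be chosen, with binary length polynomial in $k$, so that the following holds. For each regular operation $g$, a conic circuit of polynomial size maps $(a,ar)$ to $a\,g(r)$ for all $a\ge0$ and all $r$ in the cube.

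*Proof.* For 1°–3° use the gates of Section 2 and (2.3). For 4°, sums and (2.3) give a circuit $\psi$ such that

$$\psi_i(a,ac,a\zeta)=a\Big(c_i+\sum_{j,l}c_{ijl}\zeta_j\zeta_l\Big)$$

for $a\ge0$ and for $c,\zeta$ in their cubes. By Corollary 2.1, $\psi=\psi^+-\psi^-$ with conic components. Consider the system

$$v^+=\kappa_k\psi^+(a,y,v^+-v^-),\qquad v^-=\kappa_k\psi^-(a,y,v^+-v^-).$$

Choose $\kappa_k$ so small that Proposition 2.3 applies. Polynomially many binary digits suffice. For $y=ac$, the vectors $v^\pm=\kappa_k\psi^\pm(a,ac,aH_k(c))$ solve the system by (3.1). Hence its unique solution satisfies $v^+-v^-=aH_k(c)$. ∎

A *normal scheme* has all registers in $[-1,1]$ and uses only regular operations and the *quotient*

$$q(y,d)=\operatorname{clip}(y/|d|)\quad\text{for }d\ne0,\qquad q(y,0)=0 .$$

We call $|d|$ the *denominator* of the quotient step.

**PROPOSITION 3.2.** A map computed by a scheme is computed by a normal scheme of polynomial length. If the scheme takes no roots, the operations 3° and 4° are not needed.

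*Proof.* We first replace root extraction by arithmetic, comparisons, radicals $|y|^{1/k}$ and the maps $H_k$. The arguments of $H_k$ are clipped, so that it is defined everywhere. Complex numbers are stored as pairs. It is enough to split a monic complex polynomial

$$p=X^d+p_1X^{d-1}+\dots+p_d,\qquad d\ge2,$$

exactly into two monic factors of positive degree, in a number of steps polynomial in $d$. After $d-1$ splittings all roots are known, and the real ones can be selected and sorted.

Shift $X$ so that $p_1=0$. If $p=X^d$, the splitting is trivial. Otherwise rescale $X$ so that $\max_i|p_i|^{1/i}=1$. Let $B\ge2$ be an integer to be chosen below. Read off sufficiently many binary digits of the coefficients by comparisons, and apply a polynomial-time algorithm for approximate factorization [11]. In time polynomial in $d$ and $B$ we obtain numbers $\xi_1,\dots,\xi_d$ such that all coefficients of $p-\prod_i(X-\xi_i)$ have modulus at most $2^{-B}$.

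Cauchy's bound gives $|\xi_i|\le3$. Some elementary symmetric function of positive degree in the $\xi_i$ has modulus at least $3/4$, so $\max_i|\xi_i|\ge1/(2d)$. Their mean has modulus at most $1/(4d)$. Thus their diameter is at least $1/(4d)$, and they can be divided into two nonempty groups at distance at least $1/(4d^2)$.

Let $g$ and $h$ be the monic polynomials having these groups as roots, and put

$$\mathcal S(g_1,h_1)=gh_1+hg_1,\qquad \deg g_1<\deg g,\quad \deg h_1<\deg h .$$

The entries of this linear map have modulus at most $4^d$. Up to sign, its determinant is the resultant of $g$ and $h$, whose modulus is at least $(4d^2)^{-d^2}$. The entries of $\mathcal S^{-1}$ are therefore at most $2^{d^{O(1)}}$ in modulus, independently of $B$. The equation $p=(g+\varepsilon g_1)(h+\varepsilon h_1)$ is equivalent to

$$(g_1,h_1)=\varepsilon^{-1}\mathcal S^{-1}(p-gh)-\varepsilon\,\mathcal S^{-1}(g_1h_1).$$

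This is a system in $2d$ real unknowns. Choose $\varepsilon$ so that its quadratic coefficients are at most $\kappa_{2d}$ in modulus. Then choose $B$ so that the same holds for its constant terms. Both $\log(1/\varepsilon)$ and $B$ are polynomial in $d$. The system now has the form (3.1), and $H_{2d}$ solves it exactly.

Next store each register as a fraction $y/d$, with $|y|\le1$ and $0<d\le1$. Sums, products and signs are given by the pairs

$$\big((yd'+y'd)/2,\ dd'/2\big),\qquad (yy',\ dd'),\qquad (q(y,y),\ 1).$$

The reciprocal is given by $(yd,\ y^2+1-q(y,y)^2)$. Radicals are taken in both members of the pair, using $|y|^{1/k}=q(|y|^{1+1/k},y)$. The arguments of $H_k$ and the final outputs are recovered as $q(y,d)$. ∎

A conic circuit cannot evaluate a quotient, which is discontinuous. It can evaluate a sufficiently small multiple of one.

**PROPOSITION 3.3.** Let a normal scheme have input $\xi$, registers $r_l(\xi)$ and $k$ quotient steps. There is a conic circuit of polynomial size, with input $(\xi,\gamma)$, which outputs $\gamma^{k+1}$ and all $\gamma^{k+1}r_l(\xi)$, provided that $\xi$ lies in the cube, $0\le\gamma\le1$, and all denominators at $\xi$ are at least $\gamma$.

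*Proof.* The circuit keeps a number $a$ and the values $ar_l$ of the registers computed so far. Initially $a=\gamma$. Regular steps are performed by Proposition 3.1.

For a step $r_l=q(r_i,r_j)$ put $A=|ar_j|$ and $y=\max\{-A,\min\{A,ar_i\}\}$. Then $y=Ar_l$ and $a\gamma\le A$. Consequently $\Pi(A;a\gamma,y)=a\gamma r_l$, also when $A=0$. Now multiply $a$ and all earlier stored values by $\gamma$. ∎

## 4. The removal of branching

Throughout this section $S\subset[-1,1]^n$ is closed, and $f:S\to[-1,1]^m$ is continuous and computed by a normal scheme of length $T$.

For a set $Z$ of quotient steps, the *$Z$-run* is the computation in which the steps in $Z$ return 0 and the other steps are unchanged. We use the following notation:

$r_l^Z(\theta)$ — the registers of the $Z$-run,

$e^Z(\theta)$ — its largest denominator among the steps in $Z$ (0 if there are none),

$\sigma^Z(\theta)$ — its least denominator among the other quotient steps (1 if there are none),

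$\varepsilon^Z(\theta)$ — the distance of its output from $f(\theta)$ in the maximum norm, for $\theta\in S$.

A *scale* of $\theta$ is a nonzero number $|r_l^Z(\theta)|$, for any $Z$ and $l$. Consider the finitely many sets

$$X_Z=\{(t,s):\ \sigma^Z(\theta)\ge t,\ \varepsilon^Z(\theta)\ge t,\ e^Z(\theta)\le s\ \text{ for some }\theta\in S\}, \tag{4.1}$$

$$\big\{\big(|r^{Z_1}_{l_1}(\theta)|,\dots,|r^{Z_{n+1}}_{l_{n+1}}(\theta)|\big):\ \theta\in[-1,1]^n\big\}. \tag{4.2}$$

Given an integer $D$, call $(s_1,\dots,s_k)$ *steep* if $0<s_i\le s_{i-1}^D$ for all $i$, where $s_0=1/2$.

**PROPOSITION 4.1.** There is a power of two $D\ge4$, with $\log D$ polynomial in $T$, such that no boundary point of a set (4.1) or (4.2) is steep.

*Proof.* Each set is defined by an existential formula with integer coefficients, whose variables include the registers of the runs involved. The number of variables, the degrees and the coefficient lengths are polynomial in $T$. By effective quantifier elimination [2, Theorem 14.16], such a set has a quantifier-free description by integer polynomials whose degrees and coefficient lengths are at most $2^{T^{O(1)}}$.

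Every boundary point is a zero of a nonzero polynomial $P$ of this description. There is a common bound $\Delta=2^{T^{O(1)}}$ such that $\deg P\le\Delta$ and the sum of the moduli of the coefficients of $P$ is at most $2^\Delta$ times the least nonzero modulus. Take $D>2\Delta$.

Let $s$ be steep. Choose the monomial $s^\mu$ of $P$ for which $(\mu_k,\dots,\mu_1)$ is lexicographically least. For another monomial $s^{\mu'}$, let $i$ be the largest index with $\mu_i'\ne\mu_i$. Then $\mu_i'>\mu_i$, and

$$s^{\mu'}/s^\mu\le s_i\,s_{i-1}^{-\Delta}\le s_{i-1}^{D-\Delta}<2^{-\Delta}.$$

Thus the chosen term exceeds all the others together, and $P(s)\ne0$. ∎

Fix this $D$ and put $E=D^2$. The first assertion below is an inequality of Łojasiewicz type. It is the only place where continuity of $f$ is used.

**PROPOSITION 4.2.** For every $\theta\in S$:

1° $e^Z(\theta)\ge\min\{\sigma^Z(\theta),\varepsilon^Z(\theta),1/2\}^E$ for every $Z$;

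2° no $n+1$ scales of $\theta$ form a steep sequence.

*Proof.* 1° Denote the minimum by $\tau$, and suppose that $e^Z(\theta)<\tau^E$. Then $t=\tau^D$ is positive and at most $2^{-D}$. By induction over the steps, the set $\{\theta'\in S:\sigma^Z(\theta')\ge t\}$ is closed and all registers of the $Z$-run are continuous on it. Since $f$ is continuous, its subset on which $\varepsilon^Z\ge t$ is compact. This subset contains $\theta$. Let $s$ be the minimum of $e^Z$ on it.

Where $e^Z=0$, the $Z$-run is the true computation, because $q(y,0)=0$. At such a point $\varepsilon^Z=0$. Hence $0<s<\tau^E=t^D$, and $(t,s)$ is steep. But $(t,s)\in X_Z$, while $(t,s')\notin X_Z$ for $s'<s$. This contradicts Proposition 4.1.

2° A set (4.2) is a semialgebraic image of an $n$-dimensional set, so it has empty interior in $R^{n+1}$. All its points are boundary points, and Proposition 4.1 applies. ∎

The next proposition describes one round of the construction. Given a tolerance $\rho$, it produces an estimate $F$ and a residual $R$ which controls the error.

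**PROPOSITION 4.3.** There is a normal scheme of polynomial length, with input $(\theta,\rho)$ and outputs $F\in[-1,1]^m$ and $R$, such that for $\theta\in S$ and $0<\rho\le1/2$:

1° all its denominators are at least $\gamma=\rho^{E^{2n+3}}$;

2° $R\ge0$ and $\|F-f(\theta)\|_\infty\le R^{1/E}$;

3° if $R>0$, then $R\le s\le\rho^D$ for some scale $s$ of $\theta$.

*Proof.* For $i=1,\dots,n+1$ compute $\alpha_i=\rho^{E^{2i-1}}$ and $\beta_i=\alpha_i^E$ by repeated squaring. For $\delta\in[0,1]$ put

$$\chi_i(\delta)=q\big((\delta-\alpha_i/2)_+,\ \alpha_i/2\big),$$

$$\nu_i(\delta)=\max\{0,\ q(\delta-\alpha_i,\alpha_i),\ q(\beta_i-\delta,\beta_i/2)\}.$$

The function $\chi_i$ is 0 for $\delta\le\beta_i$ and 1 for $\delta\ge\alpha_i$. The function $\nu_i$ is 0 on $[\beta_i,\alpha_i]$ and 1 outside $W_i=[\beta_i/2,2\alpha_i]$.

Make $n+1$ copies of the scheme for $f$. In copy $i$ replace every quotient $q(y,d)$ by

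$$\chi_i(\delta)\,q(y,\max\{\delta,\alpha_i\}),\qquad\text{where }\delta=|d| .$$

Let $F^i$ be the output of this copy. With $\delta$ ranging over its replaced steps, put

$$\omega_i=\min\nu_i(\delta),\qquad e_i=\max\,(1-\chi_i(\delta))\,\delta .$$

If there are no such steps, take $\omega_i=1$ and $e_i=0$.

Suppose that $\omega_i>0$. Then every $\delta$ is less than $\beta_i$ or greater than $\alpha_i$. Copy $i$ therefore performs the $Z$-run, where $Z$ consists of the steps of the first kind. We have $\sigma^Z\ge\alpha_i$ and $e_i=e^Z<\alpha_i^E$. Since $\alpha_i\le1/2$, Proposition 4.2 gives

$$\|F^i-f(\theta)\|_\infty\le e_i^{1/E}. \tag{4.3}$$

Moreover $e_i\le\rho^D$, and $e_i$ is either zero or a scale of $\theta$.

We claim that $\omega_i=1$ for some $i$. Since $E\ge2D+1$, we have

$$2\alpha_1\le2^{-D},\qquad 2\alpha_{i+1}=2\beta_i^E\le(\beta_i/2)^D .$$

Any choice of one point from each $W_i$ is therefore steep. By Proposition 4.2, some $W_i$ contains no scale of $\theta$. Follow this copy step by step. If it agrees so far with a $Z$-run, then its next $\delta$ is zero or a scale, and so lies outside $W_i$. Hence $\nu_i(\delta)=1$, and the step returns either 0 or the true quotient. The copy still agrees with a $Z$-run, and the claim follows by induction.

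Finally put

$$F=\frac{\sum_i\omega_iF^i}{\sum_i\omega_i},\qquad R=\frac{\sum_i\omega_ie_i}{\sum_i\omega_i}.$$

These are computed by $q$ after all the sums are divided by $n+1$. Every denominator used is at least $\min\{\beta_{n+1}/2,\ 1/(n+1)\}\ge\gamma$, which is 1°. Assertion 2° follows from (4.3) and the concavity of $t^{1/E}$. For 3° take $s=\max\{e_i:\omega_i>0\}$. ∎

**THEOREM 4.1.** *Under the assumptions of this section there are a power of two $G$ and a conic circuit with input $\theta$, with $\log G$ and the size of the circuit polynomial in $T$, having the following property. The circuit has distinct gates $y_{ij}^\pm$ $(1\le i\le m,\ 0\le j\le n)$ which take values in $[0,1]$ on $S$ and satisfy*

$$f_i(\theta)=2\sum_{j=0}^n\Big(y_{ij}^+(\theta)^{1/(2G)}-y_{ij}^-(\theta)^{1/(2G)}\Big)\qquad\text{for all }\theta\in S. \tag{4.4}$$

*Proof.* Apply Proposition 3.3 to the scheme of Proposition 4.3, computing $\gamma$ by repeated squaring. We obtain an integer $N\ge1$, with $\log N$ polynomial, and a conic circuit which outputs

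$$\rho^N,\qquad\rho^NF(\theta,\rho),\qquad\rho^NR(\theta,\rho)$$

for $\theta\in S$ and $0\le\rho\le1/2$. All these outputs vanish at $\rho=0$. Connect $n+1$ copies of this circuit by

$$\rho_0=1/2,\qquad\rho_{j+1}=\rho_j^NR(\theta,\rho_j)\quad(j=0,\dots,n).$$

Write $F_j=F(\theta,\rho_j)$ and $R_j=R(\theta,\rho_j)$. If $\rho_j>0$, then $R_j\le\rho_j$, so

$$R_j^{N+1}\le\rho_{j+1}\le R_j\le\rho_j .$$

With $\eta=1/(E(N+1))$ this gives

$$\|F_j-f(\theta)\|_\infty\le\rho_{j+1}^\eta\qquad\text{whenever }\rho_j>0. \tag{4.5}$$

We show that $\rho_{n+1}=0$. Otherwise all $\rho_j$ are positive, and Proposition 4.3 gives scales $s_1,\dots,s_{n+1}$ of $\theta$ with $\rho_j\le s_j\le\rho_{j-1}^D$. They form a steep sequence, contrary to Proposition 4.2. By (4.5), $F_j=f(\theta)$ for the last index $j\le n$ with $\rho_j>0$.

Put $F_{-1}=0$ and $\rho_{-1}=1$. For $j=0,\dots,n$ define

$$h_j=\begin{cases}(F_j-F_{j-1})/2&\text{if }\rho_j>0,\\0&\text{otherwise,}\end{cases}\qquad a_j=(\rho_j\rho_{j-1})^N .$$

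Then $f=2\sum_jh_j$. We have $\|h_j\|_\infty\le\rho_j^\eta$, by (4.5) for $j\ge1$ and directly for $j=0$. Also $\rho_j^{2N}\le a_j\le1$. Taking for $G$ the least power of two with $G\ge2N/\eta$, we get

$$\|h_j\|_\infty\le a_j^{1/G}. \tag{4.6}$$

The circuit can compute $a_j$ and

$$a_jh_j=\tfrac12\big[\rho_{j-1}^N(\rho_j^NF_j)-\rho_j^N(\rho_{j-1}^NF_{j-1})\big],$$

since only products of available numbers from $[-1,1]$ occur.

It remains to remove the factor $a_j$. Write $a=a_j$, and let $h$ be the $i$-th coordinate of $(h_j)_+$ or of $(h_j)_-$. Compute $A=a^{1+1/G}$. By (4.6), $0\le ah\le A$, and also $a^2\le A$. Starting from $y=ah$, repeat the step $y\mapsto\Pi(A;y,y)$ exactly $\log_2(2G)$ times. For $a>0$ the result is $y=A(ah/A)^{2G}$, and then

$$\Pi(A;a^2,y)=a^2(ah/A)^{2G}=h^{2G}.$$

For $a=0$ both $\Pi(A;a^2,y)$ and $h^{2G}$ vanish. Store this value in a new gate $y_{ij}^\pm$. Then (4.4) holds. ∎

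For rational computations the result can be stated without reference to optimization.

**COROLLARY 4.1.** *Let a scheme of length $T$ without root steps compute a continuous map $f:S\to[-1,1]^m$ on a closed set $S\subset[-1,1]^n$. Then $f$ is computed on $S$ by a straight-line program of length polynomial in $T$ which uses only affine forms and the continuous operations*

$$\max\{y,y'\},\qquad\sqrt{(y)_+},\qquad \frac{yy'}{\max\{|a|,|y|,|y'|\}},$$

*the last being 0 at the origin.*

*Proof.* By Proposition 3.2, only the regular operations 1° and 2° occur. The circuit above then uses only affine forms, maxima, $\Pi$ on its domain, and $a^{1+1/G}=\Pi(1;a,a^{1/G})$. The roots of orders $G$ and $2G$ are iterated square roots. ∎

## 5. The representation

The roots in (4.4) are not Lipschitz, so Proposition 2.2 does not cover them. We obtain them from a convex problem whose optimal value is locally Lipschitz although its optimal solution is not.

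**THEOREM 5.1.** *Let $S\subset[-1,1]^n$ be closed. Let $f:S\to[-1,1]^m$ be continuous and computed by a scheme of length $T$ with rational constants. Then $f$ is represented by a problem GPC with rational data, which can be constructed from the scheme in time polynomial in $T$.*

*Proof.* Apply Proposition 3.2 and Theorem 4.1. For $t\ge0$ put

$$\Psi(y,t)=t^{4G-1}+(4G-1)\,y^2/t,$$

where $y^2/0$ means 0 for $y=0$ and $\infty$ otherwise. This function is nonnegative, convex and lower semicontinuous. Its epigraph takes $O(\log G)$ cone constraints. Indeed, $s\ge y^2/t$ is one such constraint, and $s\ge t^{4G-1}$ is expressed by $t^{2G}\le t'$ and the cone constraint $t'^2\le st$.

The function $\Psi(y,\cdot)$ has the unique minimizer $t=|y|^{1/(2G)}$, and its minimum is

$$V(y)=4G\,|y|^{2-1/(2G)} .$$

The function $V$ is convex, and $|V'|\le8G$ on $[-1,1]$. Therefore

$$V(y)\ge V(y^*)-8G\,|y-y^*|\qquad\text{for }|y^*|\le1\text{ and all }y. \tag{5.1}$$

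Let $v$ be the vector of gate variables of the circuit, and let $v_{ij}^\pm$ be its coordinates belonging to the gates $y_{ij}^\pm$. Take $\lambda$ from Proposition 2.2. The required problem is to minimize

$$(8G+1)\lambda v+\sum_{i,j,\pm}\Psi(v_{ij}^\pm,t_{ij}^\pm)+\sum_i\Big|z_i-2\sum_j(t_{ij}^+-t_{ij}^-)\Big| \tag{5.2}$$

subject to $t\ge0$ and to (2.2) with input $\theta$. It has the form GPC and is of polynomial size.

Fix any $(\theta,z)\in R^n\times R^m$. The objective is finite at $v=v^*(\theta)$, $t>0$. It is lower semicontinuous, and by Proposition 2.2 its feasible level sets in $(v,t)$ are bounded. Hence the minimum is finite and attained.

Now let $\theta\in S$. By Proposition 2.2 and (5.1), the first two terms of (5.2) are together at least

$$(8G+1)\lambda v^*(\theta)+\sum_{i,j,\pm}V\big(y_{ij}^\pm(\theta)\big)+\|v-v^*(\theta)\|_1 .$$

It follows that the minimum over $(v,t,z)$ is attained exactly when $v=v^*(\theta)$, $t_{ij}^\pm=y_{ij}^\pm(\theta)^{1/(2G)}$, and the last sum in (5.2) vanishes. By (4.4), this gives $z=f(\theta)$. ∎

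**THEOREM 5.2.** *A map on a compact semialgebraic set is represented by a problem GPC with real data if and only if it is continuous and semialgebraic.*

*Proof.* Necessity is Proposition 2.1. For sufficiency, rescale the domain and the values into unit cubes. Describe the graph of each coordinate $f_i$ by sign conditions on finitely many polynomials $P(\theta,y)$. For $\theta\in S$ the fibre of the graph is a single point. Hence $f_i(\theta)$ is a root of some $P(\theta,\cdot)$ which is not identically zero.

A scheme with real constants can find the degrees of these polynomials in $y$, list their real roots, and select the root which lies on the graph. It can also test membership in $S$.

Rationality of the constants was used above only for the size estimates. In particular, Proposition 4.1 involves finitely many nonzero polynomials, so a suitable $\Delta$ exists for real coefficients as well. The proof of Theorem 5.1 therefore applies. ∎

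Adding a scalar output $z$ as a second priority shows that every continuous semialgebraic function on a compact set is the second optimal achievement of a two-level conic GP problem. In the other direction, we obtain the answer to the qualitative part of the question in Section 1.

**COROLLARY 5.1.** *Let the matrix, the weights and the bounds of a lexicographic linear or conic GP problem be semialgebraic functions of $\theta$ on a compact semialgebraic set. If the optimum is attained and the optimal achievement vector is finite and continuous, then this vector is represented by a minsum problem GPC in which $\theta$ occurs only in the bounds. The same holds for the optimal solution if it is unique and continuous.*

*Proof.* These maps are semialgebraic by the Tarski–Seidenberg theorem, so Theorem 5.2 applies. ∎

The obstructions of [6] and [12] to representing convex sets do not extend to solution maps. By Theorem 5.2, the nearest-point map of any nonempty closed convex semialgebraic set is represented on a cube. For the positive semidefinite cone the size is polynomial.

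**COROLLARY 5.2.** *For real $k\times k$ matrices $A$ with entries in $[-1,1]$, each of the following maps is represented by a problem GPC with rational data and of size polynomial in $k$:*

1° *the ordered vector of eigenvalues of a symmetric $A$;*

2° *the positive semidefinite matrix nearest to a symmetric $A$ in the Frobenius norm;*

3° *the spectral radius of an arbitrary $A$.*

*Proof.* These maps are continuous, and their coordinates lie in $[-1,1]$ after division by $k$. The characteristic polynomial takes polynomially many arithmetic operations, and its roots give 1°. For 2°, interpolate $(t)_+$ at the distinct eigenvalues and evaluate the interpolating polynomial at $A$. For 3°, take the square root of the largest real eigenvalue of $A\otimes A$. Now apply Theorem 5.1. ∎

## 6. Conclusion

Once three-dimensional cone constraints are admitted, one priority level and perturbations of the bounds produce every continuous semialgebraic dependence on a compact set of data. For normalized maps and rational constants, the size of the GP problem is polynomial in the length of a real-number computation of the map, even when that computation branches and extracts roots.

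The representation is exact, but it is not a numerical method. Optimal solutions may have doubly exponentially small coordinates, and no useful accuracy is claimed for nearly optimal solutions.

Corollary 5.1 carries no size bound. For linear GP problems on the unit cube, with normalized outputs and data affine in $\theta$ over the rationals, Theorem 5.1 would give a polynomial bound from any polynomial-time real-number algorithm for linear programming. A strongly polynomial algorithm is announced in [16], and nothing here depends on it. We do not know whether a lexicographic conic problem with a continuous solution can always be reduced to one level at a cost polynomial in its own size.
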